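# Projection and rescaling with a few exceptional eigenvalues: a rank-free algorithm and a nearly matching deterministic lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $L$ be a subspace of a Euclidean Jordan algebra of rank $r$ with identity $e$. Projection and rescaling algorithms look for a point of $L$ inside the symmetric cone, or for an obstruction in $L^\perp$. Their iteration bounds are polynomial in $r$. We show that this dependence disappears if a fixed fraction of the eigenvalues may be wrong on both the primal and the dual side. For every $L$, $0<\epsilon\le1$ and $0\le k\le r$, we find $x\in L$ and $s\in L^\perp$ such that each of $x\succeq-\epsilon e$, $s\succeq-\epsilon e$ and $x+s\succeq e$ fails for at most $k$ eigenvalues. In exact arithmetic this takes
$$O\big(\min\{\sqrt r\,\Lambda,\ (r/k)\Lambda^2\}\big),\qquad \Lambda=\ln(2/\epsilon),$$
rescaled projections. From a strictly feasible primal-dual start, the same method solves a symmetric cone program to high accuracy after changes of rank at most $k$ in its right-hand side and cost. We also prove two lower bounds, on the nonnegative orthant, for deterministic algorithms that see $L$ only through rescaled projections. First, the factor $\min\{\sqrt r,r/k\}$ is necessary up to its logarithm. Second, the dual side cannot be dropped: finding a point of $L$ with 51% of its coordinates positive takes $\Omega(r^{1/3})$ projections, even if $L$ meets $[1/r,1]^r$.

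**Keywords** Projection and rescaling · Symmetric cones · Low-rank perturbation · Oracle complexity

**Mathematics Subject Classification (2010)** 90C25 · 90C51 · 90C60 · 68Q17

## 1 Introduction

Let $\Omega$ be the interior of a symmetric cone of rank $r$ in a space $V$, and let $L$ be a subspace of $V$. Our subject is the problem
$$\text{find } x\in L\cap\Omega. \tag{1}$$
For the orthant it is the system $Ax=0$, $x>0$. It is unsolvable exactly when $L^\perp\cap\overline\Omega\ne\{0\}$. We call $x\in L$ *$\gamma$-feasible* if $\gamma e\preceq x\preceq e$.

Chubanov [2] solved the polyhedral case by alternating projections onto $L$ with rescalings of $L$, and Roos [3] sharpened his cuts. Peña and Soheili [4] and Lourenço et al. [5] carried the scheme over to symmetric cones. Zhang, Roos and Bai [1] set out to lower its dependence on $r$. They state a bound of $O(r^{3/2}\log(1/\delta_\infty))$ iterations, where
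$$\delta_\infty=\max\{\det x:\ x\in L\cap\Omega,\ x\preceq e\}.$$
A Newton step of a primal-dual interior-point method is also a projection onto a rescaled copy of $L$. These methods need $O(\sqrt r)$ steps per digit of accuracy [6].

Two estimates in [1] point further. In their Lemma 9, a basic iteration that treats a set $K$ of violated eigenvalues gains $|K|$. In their Proposition 4, a rescaling along a set $K$ raises $\log_2\delta_\infty$ by $|K|$. Since $\log(1/\delta_\infty)\le r\log(1/\gamma)$ when a $\gamma$-feasible point exists, sets of size proportional to $r$ would cancel the rank. This suggests a question:

> If a small fraction of the eigenvalues may remain violated, can the number of projections be independent of $r$ and still polylogarithmic in the accuracy?

The answer depends on whether $L$ and $L^\perp$ are treated alike. Write $\nu(x)$ for the number of negative eigenvalues of $x$.

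**Definition 1** An *$(\epsilon,k)$-pair* is a pair $(x,s)\in L\times L^\perp$ with
$$\nu(x+\epsilon e)\le k,\qquad \nu(s+\epsilon e)\le k,\qquad \nu(x+s-e)\le k .$$

On the orthant, the existence of a $(0,0)$-pair is Tucker's theorem of the alternative [7]. The next lemma explains what a pair provides in general.

**Lemma 1** *Let $(x,s)$ be an $(\epsilon,k)$-pair.*

(a) *If $k=0$, $L$ has a $\gamma$-feasible point and $\epsilon<\gamma/r$, then $x$ solves (1).*

(b) *For every integer $k'\ge0$, either all but $k+k'$ eigenvalues of $x$ are at least $\frac12$, or $s$ has more than $k'$ eigenvalues above $\frac12$ and at most $k$ below $-\epsilon$.*

*Proof* (a) If $x^*$ is $\gamma$-feasible, then $\gamma\operatorname{tr}(s+\epsilon e)\le\langle x^*,s+\epsilon e\rangle\le\epsilon r$. Hence $s\prec e$ and $x\succeq e-s\succ0$.

(b) By Lemma 2 below, $\nu(x-\frac12e)\le\nu(x+s-e)+\nu(\frac12e-s)$. ∎

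For $k>0$ a pair need not decide (1). It gives an almost feasible point or an almost valid obstruction. We prove the following results.

- **A rank-free algorithm (Theorem 1).** For every symmetric cone and every $L$, an $(\epsilon,k)$-pair can be found with $O((r/k)\log^2(2/\epsilon))$ projections in exact arithmetic. For $k=\eta r$ the bound involves neither the rank nor any condition measure.
- **Optimization (Theorem 2).** Given strictly feasible primal and dual points, a bound of the same form holds for solving a conic program whose right-hand side and cost are changed by rank at most $k$. The logarithm then also contains the initial lack of centrality.
- **Near-optimality (Theorem 3).** On the orthant, every deterministic algorithm that accesses $L$ only by rescaled projections needs $\Omega(N/\log N)$ of them, where $N=\min\{\sqrt r,r/k\}$. This holds even for $\epsilon=1$.
- **Necessity of the dual side (Theorem 4).** In the same model, finding a point of $L$ with a fraction $\frac12+\eta$ of positive coordinates needs $\Omega(\eta^2r^{1/3})$ projections for large $r$, even when a $(1/r)$-feasible point exists.

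Our search direction is Darvay's [8], extended to symmetric cones by Wang and Bai [9]. We take a step whose length does not shrink with $r$, clip the few eigenvalues that it would move too far, and charge the difference to the data. Separate treatment of a few overloaded coordinates is familiar from flow algorithms [10, 11], and shifting constraints goes back at least to [12]. The lower bounds use a resisting oracle in the sense of [13]. To our knowledge, the trade-off between $k$ and the number of projections is new.

## 2 Preliminaries

Let $(V,\circ,e)$ be a Euclidean Jordan algebra of rank $r$, with inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$ and induced norm $\|\cdot\|$. Its cone of squares is $\overline\Omega$. Functions of an element, such as the positive part $x^+$, act on its eigenvalues. We write $\operatorname{rk}x=\nu(x)+\nu(-x)$, and we read $r/0$ as $\infty$.

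For $w\in\Omega$, let $Q_w$ be the quadratic representation. We use the following standard facts.

**(F1)** [14] The map $Q_w$ is a self-adjoint automorphism of $\Omega$. It satisfies $(Q_wx)^{-1}=Q_w^{-1}x^{-1}$ and $\det Q_wx=(\det w)^2\det x$. If $w$ and $x$ share a Jordan frame, then $Q_wx=w^2\circ x$. The extreme rays of $\overline\Omega$ are those spanned by primitive idempotents.

**(F2)** [15] The ordered eigenvalues are monotone with respect to $\preceq$, and hence Lipschitz.

**(F3)** [6, 16] For $x,s\in\Omega$ there is $w\in\Omega$ with $Q_wx=Q_w^{-1}s=:v$. The elements $v^2$, $Q_{x^{1/2}}s$ and $Q_{s^{1/2}}x$ have the same eigenvalues. By (F2), the ordered eigenvalues of this *scaled point* $v$ are monotone in $x$ and in $s$.

**Lemma 2** *The functions $\nu$ and $\operatorname{rk}$ are subadditive, and automorphisms of $\Omega$ do not increase them.*

*Proof* Let $c$ be a primitive idempotent. For $a\in\Omega$,
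$$\det(a+\tau c)=\det a\cdot\det(e+\tau Q_{a^{-1/2}}c).$$
This is affine in $\tau$, because $Q_{a^{-1/2}}c$ lies on an extreme ray. Since $\det$ is a polynomial, $\det(a+\tau c)$ is affine in $\tau$ for all $a\in V$.

Given $x$ and $t$, put $a=x+\delta e$. Take $\delta>0$ so small that $a$ and $a+tc$ are invertible and have the same $\nu$ as $x$ and $x+tc$. Along the segment between them the determinant has at most one zero, and that zero is simple. So at most one eigenvalue changes sign, and $\nu(x+tc)\le\nu(x)+1$. For $t\ge0$, (F2) gives $\nu(x+tc)\le\nu(x)$.

Adding the spectral terms of $y$ to $x$ one at a time gives $\nu(x+y)\le\nu(x)+\nu(y)$. Adding their images under an automorphism $G$ to $0$ gives $\nu(Gy)\le\nu(y)$. The claims for $\operatorname{rk}$ follow. ∎

A *rescaled projection* is an evaluation of $P_{GL}\,y$, where $y\in V$, $G$ is an automorphism of $\Omega$, and $P_{GL}$ is the orthogonal projector onto $GL$. We count these evaluations. Arithmetic and spectral decompositions are assumed exact.

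Sections 3 and 4 describe the basic and the main procedure. Section 5 proves the upper and lower bounds.

## 3 Basic Procedure

The basic procedure makes a single projection. It receives a scaling $G$, a point $v\in\Omega$ and a target level $\beta>0$.

> **Algorithm 1** $[y,z,d,\bar d\,]=$ Clipped projection$(G,v,\beta)$
>
> 1. Put $y=2(\beta e-v)$ and $z=P_{GL}\,y$.
> 2. Put $d=(2z-y)/(2\beta)$.
> 3. Obtain $\bar d$ from $d$ by moving each eigenvalue to the nearest point of $[-\frac12,\frac12]$.

By construction,
$$v+z=\beta(e+d),\qquad v+(y-z)=\beta(e-d). \tag{2}$$
These two elements share a Jordan frame, so they can be clipped together.

**Lemma 3** *Let $0<\alpha\le\frac14$, $\|e-v/\beta_0\|\le\frac23\alpha\sqrt r$ and $\beta=\beta_0(1+\alpha)^{\pm1}$. Then $\|d\|\le2\alpha\sqrt r$. This bound implies*
$$\operatorname{rk}(d-\bar d)\le16\alpha^2r,\qquad \|e-(e-\bar d^{\,2})^{1/2}\|\le\tfrac23\alpha\sqrt r ,$$
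*and it implies $d=\bar d$ if $\alpha\le1/(4\sqrt r)$.*

*Proof* The map $y\mapsto 2z-y$ is a reflection, so
$$\|d\|=\|e-v/\beta\|\le|1-\beta_0/\beta|\sqrt r+(\beta_0/\beta)\|e-v/\beta_0\|\le 2\alpha\sqrt r .$$
At most $4\|d\|^2$ eigenvalues of $d$ exceed $\frac12$ in modulus, and none does if $\|d\|\le\frac12$. Finally, $1-\sqrt{1-t^2}\le|t|/3$ for $|t|\le\frac12$, and $\|\bar d\|\le\|d\|$. ∎

The radius $\frac23\alpha\sqrt r$ can be far larger than that of a short-step neighbourhood. Clipping keeps the error contracting at this distance.

## 4 Main Procedure

After each projection we rescale so that $\beta(e+\bar d)$ and $\beta(e-\bar d)$ become the same point.

> **Algorithm 2** Projection and rescaling$(\epsilon,\alpha)$
>
> **initialize:** $G=\mathrm{Id}$, $v=e$, $\beta=1$, $x=s=0$
>
> **while** $\beta<2/\epsilon$ **do**
> 1. $\beta\leftarrow(1+\alpha)\beta$
> 2. $[y,z,d,\bar d\,]=$ Clipped projection$(G,v,\beta)$
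> 3. $x\leftarrow x+G^{-1}z$, $\quad s\leftarrow s+G^*(y-z)$
> 4. $w=(e-\bar d)^{1/4}\circ(e+\bar d)^{-1/4}$
> 5. $G\leftarrow Q_wG$, $\quad v\leftarrow\beta(e-\bar d^{\,2})^{1/2}$
>
> **return** $(\epsilon x,\epsilon s)$

Since $z\in GL$ and $y-z\perp GL$, we always have $x\in L$ and $s\in L^\perp$. We compare these vectors with the interior points
$$\hat x=G^{-1}v,\qquad \hat s=G^*v .$$

**Proposition 1** *Let $0<\alpha\le\frac14$. Each iteration changes $\hat x-x$ and $\hat s-s$ by elements of rank at most $16\alpha^2r$. It leaves them unchanged if $\alpha\le1/(4\sqrt r)$. After the iteration,*
$$\|e-v/\beta\|\le\tfrac23\alpha\sqrt r,\qquad \hat x+\hat s\succeq\sqrt3\,\beta e,\qquad \langle\hat x,\hat s\rangle\le r\beta^2 . \tag{3}$$
*The same holds if step 1 divides $\beta$ by $1+\alpha$.*

*Proof* The first inequality in (3) holds initially and is preserved by Lemma 3. Let $G$ be the old scaling and $v'$ the new point. By (F1),
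$$Q_w^{-1}v'=\beta(e+\bar d),\qquad Q_wv'=\beta(e-\bar d).$$
By (2), the new values of $\hat x$ and $\hat s$ are therefore
$$\hat x+G^{-1}z+\beta G^{-1}(\bar d-d),\qquad \hat s+G^*(y-z)-\beta G^*(\bar d-d).$$
Lemmas 2 and 3 give the claims about rank.

After the iteration, $\frac{\sqrt3}2\beta e\preceq v\preceq\beta e$. Thus $\langle\hat x,\hat s\rangle=\|v\|^2\le r\beta^2$. The scaling is a product of quadratic representations, so by (F1) the inverse of $a=G^{-1}e$ is $G^*e$. Hence
$$\hat x+\hat s\succeq\tfrac{\sqrt3}2\beta(a+a^{-1})\succeq\sqrt3\,\beta e .\qquad∎$$

## 5 Complexity Analysis

An iteration raises $\ln\beta$ by about $\alpha$ and spoils a fraction $O(\alpha^2)$ of the spectrum. The loss is of second order, so it can be made small with a step that does not depend on $r$.

**Theorem 1** *Let $0<\epsilon\le1$, $0\le k\le r$ and $\Lambda=\ln(2/\epsilon)$. Put*
$$\alpha=\max\Big\{\frac1{4\sqrt r},\ \frac{k}{64r\Lambda}\Big\}.$$
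*For every subspace $L$, Algorithm 2 returns an $(\epsilon,k)$-pair after at most*
$$\min\{8\sqrt r\,\Lambda,\ 128\,(r/k)\,\Lambda^2\}$$
*rescaled projections.*

*Proof* We have $\alpha\le\frac14$. The number of iterations is $T=\lceil\Lambda/\ln(1+\alpha)\rceil\le2\Lambda/\alpha$, which is the stated bound.

At the end, $\hat x=e+x+\Delta$ and $\hat s=e+s+\Delta'$ for some $\Delta,\Delta'$. If $\alpha=1/(4\sqrt r)$, both vanish. Otherwise each has rank at most $16\alpha^2rT\le k/2$.

Since $\hat x,\hat s\in\Omega$, Lemma 2 gives $\nu(x+e)\le k$ and $\nu(s+e)\le k$. With (3) it also gives
$$\nu\big(x+s-(\sqrt3\beta-2)e\big)\le k .$$
Finally, $\epsilon(\sqrt3\beta-2)\ge2\sqrt3-2>1$. ∎

On the orthant the tolerance can be removed. Let $\chi\ge1$ be a known number such that
$$\operatorname{dist}\big(x,\{u\in U:u_N=0\}\big)\le\chi\|x_N\|$$
for $U\in\{L,L^\perp\}$, all $x\in U$ and all index sets $N$. Any upper bound on the condition number $\bar\chi$ will do [17].

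**Corollary 1** *Let $V=\mathbb R^r$ and $0<\eta<1$. One can find $x\in L$ and $s\in L^\perp$ such that $x_i\ge0$, $s_i\ge0$ and $x_i+s_i>0$ for all but $5\eta r$ indices. This takes $O(\eta^{-3}\log^2(2r\chi))$ rescaled projections and two projections onto subspaces of the form $\{u\in U:u_N=0\}$.*

*Proof* Put $H=2\chi\sqrt r$, $m=\lceil1/\eta\rceil$ and $\epsilon=H^{-m}/2$. Compute an $(\epsilon,\lfloor\eta r\rfloor)$-pair, which has the stated cost. Discard the at most $3\eta r$ indices where one of its inequalities fails.

For some $0\le j<m$, the interval $(\epsilon H^j,\epsilon H^{j+1}]$ contains at most $\eta r$ coordinates of $x$. Discard these too. Let $N$ consist of the remaining indices with $x_i\le\epsilon H^j$, and project $x$ onto $\{u\in L:u_N=0\}$. This moves $x$ by at most $\epsilon H^{j+1}/2$. So the remaining coordinates outside $N$ stay positive, and they include all remaining coordinates with $x_i\ge\frac12$.

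Treat $s$ in the same way. Each surviving index had $\max\{x_i,s_i\}\ge\frac12$, which proves the claim. ∎

Next consider the program
$$\min\{\langle c,x\rangle:\ x\in(b+L)\cap\overline\Omega\}.$$
Its dual feasible set is $(c+L^\perp)\cap\overline\Omega$, and the duality gap is $\langle x,s\rangle$.

**Theorem 2** *Let $x_0\in(b+L)\cap\Omega$ and $s_0\in(c+L^\perp)\cap\Omega$ be given. Let $\kappa$ be the ratio of the largest to the smallest eigenvalue of $Q_{x_0^{1/2}}s_0$. Let $0<\epsilon\le1$, $0\le k\le r$ and $\Lambda=\ln(2\kappa/\epsilon)$. With $O(\min\{\sqrt r\Lambda,(r/k)\Lambda^2\})$ rescaled projections one can find $b',c',x,s$ such that*
$$\operatorname{rk}(b'-b)\le k,\qquad\operatorname{rk}(c'-c)\le k,$$
$$x\in(b'+L)\cap\Omega,\qquad s\in(c'+L^\perp)\cap\Omega,\qquad\langle x,s\rangle\le\epsilon\langle x_0,s_0\rangle .$$

*Proof* Define $\alpha$ as in Theorem 1, with the present $\Lambda$. By (F3), choose $G$ and $v=v_0$ with $\hat x=x_0$ and $\hat s=s_0$. Put $\beta=\lambda_{\min}(v_0)$. A first stage restores centrality while maintaining
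$$\|(e-v/\beta)^+\|\le\tfrac23\alpha\sqrt r,\qquad\lambda_{\max}(v)\le\max\{\beta,\lambda_{\max}(v_0)\}. \tag{4}$$

In each iteration of this stage, multiply $\beta$ by $1+\alpha$ and put $u=v+(\beta e-v)^+$. Run Algorithm 1 with $y=2(u-v)$ in place of its usual $y$. Then $v+z=u+\beta d$ and $v+y-z=u-\beta d$. Also $\|d\|=\|(e-v/\beta)^+\|\le2\alpha\sqrt r$, so the conclusions of Lemma 3 hold.

Let the new $v$ be the scaled point of the pair $u\pm\beta\bar d$, and update $G$ accordingly. We have
$$\beta(e\pm\bar d)\preceq u\pm\beta\bar d\preceq\lambda_{\max}(u)e\pm\beta\bar d .$$
By (F3), the ordered eigenvalues of the new $v$ are at least those of $\beta(e-\bar d^{\,2})^{1/2}$ and at most $\lambda_{\max}(u)$. This preserves (4).

Once $\beta\ge\lambda_{\max}(v_0)$, (4) gives the first inequality in (3). Now run the iteration of Algorithm 2 with decreasing $\beta$ until $\beta\le\sqrt\epsilon\,\lambda_{\min}(v_0)$. Then
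$$\langle\hat x,\hat s\rangle\le r\beta^2\le\epsilon\|v_0\|^2=\epsilon\langle x_0,s_0\rangle .$$

The two stages take at most $3\Lambda/\alpha$ iterations. Each changes $\hat x$ modulo $L$, and $\hat s$ modulo $L^\perp$, by a known element of rank at most $16\alpha^2r$. These elements vanish if $\alpha=1/(4\sqrt r)$. Otherwise their ranks add up to at most $48\alpha r\Lambda\le k$ on each side. Add them to $b$ and $c$, and return $\hat x,\hat s$. ∎

### 5.1 A Resisting Oracle

From now on $V=\mathbb R^r$. A query consists of a positive diagonal matrix $D$ and a vector $y$. The reply is the unique $(x,s)\in L\times L^\perp$ with
$$Dx+D^{-1}s=y. \tag{5}$$
It carries the same information as $P_{DL}\,y=Dx$. The algorithm is deterministic. It may compute anything between queries, but it has no other access to $L$.

We answer $T$ queries without fixing $L$. We maintain orthogonal subspaces $X$ and $S$ that contain the first and the second components of all replies. They start at $\{0\}$ and gain at most one dimension each per round. At the end, $L=S^\perp$ is consistent with every reply.

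We also maintain a partition of the indices into sets $I,J,B$, starting with $I=J=\emptyset$. Indices only ever move from $B$ to $I$ or $J$. Fix parameters $\theta\ge1$, $\Gamma>0$ and $0<\rho\le\frac14$, and put
$$R=2\Gamma\sqrt\theta,\qquad\omega^2=\frac{8R^2T}{\rho r}.$$

Given a query, split $B$ into sets $B^-$ and $B^+$, each of size at least $\rho r$, where $B^+$ holds the largest entries of $D$. The exact sizes are specified later. A reply $(x,s)$ to $(D/\tau,y/\tau)$ yields the reply $(x,\tau^2s)$ to $(D,y)$. So we may assume that $D_{ii}\le1$ on $B^-$ and $D_{ii}\ge1$ on $B^+$.

**Lemma 4** *There are $x_0\in X$, $s_0\in S$, $a\in S^\perp$ and $a'\in X^\perp$ with*
$$a_I=0,\qquad a'_J=0,\qquad a'_B=\theta a_B,\qquad D(x_0+a)+D^{-1}(s_0+a')=y .$$

*Proof* Let $\Theta$ be the space of pairs $(a,a')$ satisfying the first three equations. A pair $(f,f')\in\Theta^\perp$ has $f_J=0$, $f'_I=0$ and $f_B=-\theta f'_B$. Therefore $\langle f,f'\rangle\le0$.

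Suppose that $z$ is orthogonal to every attainable $y$. Then $Dz\perp X$ and $D^{-1}z\perp S$. Moreover,
$$(Dz,D^{-1}z)\in\big(\Theta\cap(S^\perp\times X^\perp)\big)^\perp=\Theta^\perp+S\times X .$$
So for some $s_1\in S$ and $x_1\in X$,
$$0\ge\langle Dz-s_1,\,D^{-1}z-x_1\rangle=\|z\|^2 .$$
Thus $z=0$, and every $y$ is attainable. ∎

If $a_B=0$, the round is *idle*. We reply $(x_0+a,s_0+a')$, add $a$ to $X$ and add $a'$ to $S$. Here $a$ is supported on $J$ and $a'$ on $I$, so $X\perp S$ persists.

Otherwise the round is *active*. Then $\langle a,a'\rangle=\theta\|a_B\|^2>0$, and we cancel this product by adding noise. Put
$$U=S+\mathbb Ra'+D^2(X+\mathbb Ra),$$
so that $\dim U\le2T$. Let $\Pi^-$ be the orthogonal projector of $\mathbb R^{B^-}$ onto the restriction of $U$ to $B^-$. Let $\Pi^+$ be that of $\mathbb R^{B^+}$ onto the restriction of $D^{-2}U$ to $B^+$.

Each active round $\tau$ produces two vectors $\xi_\tau,\zeta_\tau$. Call $i\in B^\pm$ *quiet* if
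$$R^2\,\Pi^\pm_{ii}\le\omega^2\qquad\text{and}\qquad\sum_{\text{earlier active }\tau}\big(\xi_\tau(i)^2+\zeta_\tau(i)^2\big)\le\omega^2 .$$

We choose *seeds* $g^0\in\mathbb R^{B^-}$ and $h^0\in\mathbb R^{B^+}$ with $\|g^0\|^2+\|h^0\|^2\le\Gamma^2$ and with $|h^0_i|>\omega$ at some quiet index. Put $g=g^0-\Pi^-g^0$ and $h=h^0-\Pi^+h^0$, extended by zeros. At that index $|(\Pi^+h^0)_i|\le\Gamma(\Pi^+_{ii})^{1/2}\le\omega$, so $h\neq0$. Define $\sigma>0$, $\xi$ and $\zeta$ by
$$\sigma^2=\frac{\theta\|a_B\|^2}{\|Dg\|^2+\|D^{-1}h\|^2},\qquad \xi=\frac a\sigma+g-D^{-2}h,\qquad\zeta=\frac{a'}\sigma+h-D^2g. \tag{6}$$
We reply $(x_0+\sigma\xi,\ s_0+\sigma\zeta)$, add $\xi$ to $X$ and add $\zeta$ to $S$.

**Lemma 5** *In every active round the following hold.*

(a) *The reply satisfies (5), and $X\perp S$ persists.*

(b) *We have $\xi_I=0$, $\zeta_J=0$, $\|a_B\|/\sigma\le\Gamma/\sqrt\theta$ and $\|\xi_B\|,\|\zeta_B\|\le R$.*

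(c) *Each of $B^-$ and $B^+$ has at least $\rho r/2$ quiet indices. At a quiet $i\in B^-$ we have $|\xi(i)-g^0_i|\le\omega$. At a quiet $i\in B^+$ we have $|\zeta(i)-h^0_i|\le\omega$.*

*Proof* (a) The noise terms cancel in (5). Since $g\perp U$ and $h\perp D^{-2}U$, we have
$$g-D^{-2}h\perp S+\mathbb Ra',\qquad h-D^2g\perp X+\mathbb Ra .$$
Hence $\xi\perp S$ and $\zeta\perp X$. The supports of $g$ and $h$ are disjoint, so
$$\langle\xi,\zeta\rangle=\theta\|a_B\|^2/\sigma^2-\|Dg\|^2-\|D^{-1}h\|^2=0 .$$

(b) The zeros come from Lemma 4. By the normalization of $D$, the denominator in (6) is at most $\Gamma^2$, and each of the two noise vectors has norm at most $\Gamma$. The bounds follow because $a'_B=\theta a_B$.

(c) The trace of $\Pi^\pm$ is at most $2T$. Together with (b) for the earlier rounds, this shows that each of the two quantities defining quietness sums to at most $2R^2T$ over $B^\pm$. So each exceeds $\omega^2$ on at most $\rho r/4$ indices.

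On $B^-$ we have $\xi-g^0=a/\sigma-\Pi^-g^0$. This vector lies in the range of $\Pi^-$ and has norm at most $R$. Its $i$th entry is therefore at most $R(\Pi^-_{ii})^{1/2}$ in modulus. The argument for $\zeta$ is the same. ∎

Large seed entries allow us to make any vector orthogonal to the replies by a small nonnegative correction.

**Lemma 6** *Let $\xi_1,\dots,\xi_n\in\mathbb R^r$, let $i_t^\pm$ be $2n$ distinct indices, and let $\gamma_t>0$ satisfy $\omega^2\sum_t\gamma_t^{-2}\le\frac1{16}$. Suppose that for each $t$*
$$\pm\xi_t(i_t^\pm)\ge\gamma_t/2,\qquad\xi_\tau(i_t^\pm)=0\ \ (\tau>t),\qquad\sum_{\tau<t}\xi_\tau(i_t^\pm)^2\le\omega^2 .$$
*Then for every $f\in\mathbb R^r$ there is $u\ge0$, supported on these indices, with $f+u\perp\xi_1,\dots,\xi_n$ and*
$$\|u\|_1\le4\sum_t|\langle f,\xi_t\rangle|/\gamma_t .$$

*Proof* For $t=n,\dots,1$, put
$$m_t=\langle f,\xi_t\rangle+\sum_{\tau>t}u_\tau\,\xi_t(i_\tau).$$
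Choose $i_t\in\{i_t^+,i_t^-\}$ with $m_t\,\xi_t(i_t)\le0$, and give $u$ the value $u_t=|m_t|/|\xi_t(i_t)|$ there. Then $f+u\perp\xi_t$, since $\xi_t$ vanishes at $i_1,\dots,i_{t-1}$. Moreover,
$$\|u\|_1\le2\sum_t\frac{|\langle f,\xi_t\rangle|}{\gamma_t}+2\sum_\tau u_\tau\sum_{t<\tau}\frac{|\xi_t(i_\tau)|}{\gamma_t}.$$
By Cauchy–Schwarz each inner sum is at most $\frac14$. So the last term is at most $\|u\|_1/2$. ∎

### 5.2 Near-Optimality of the Trade-off

The algorithm may choose its exceptional coordinates after seeing all replies. We therefore give each reply more large entries than it can discard. They decay like $j^{-1/2}$, so discarding the largest ones gains little.

**Theorem 3** *Let $0<\epsilon\le1$. Let $k\ge0$ and $T\ge1$ be integers with*
$$T\,(6k+T)\,\big(1+\ln(T+1)\big)\le10^{-4}r. \tag{7}$$
*No deterministic algorithm that makes fewer than $T$ queries finds an $(\epsilon,k)$-pair for every subspace of $\mathbb R^r$. In particular, $\Omega(N/\log N)$ queries are necessary as $N=\min\{\sqrt r,r/k\}\to\infty$.*

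*Proof* Put $\ell=1+\ln(T+1)$ and
$$\phi_j=(j+3k/T)^{-1/2},\qquad j=1,\dots,3k+1 .$$
Comparison with an integral gives $\sum_j\phi_j^2\le\ell$. Take $\theta=1$, $\rho=\frac14$ and $\Gamma^2=4\ell$. Then $R^2=16\ell$ and $\omega^2=512\ell T/r$. By (7),
$$\omega^2(6k+T)\le\tfrac1{16},\qquad\text{and hence}\qquad\phi_j\ge4\omega. \tag{8}$$

*The replies.* Split $B$ as evenly as possible in every round. In an active round, let $g^0$ take the values $\pm\phi_1,\dots,\pm\phi_{3k+1}$ on distinct quiet indices of $B^-$ and vanish elsewhere. Define $h^0$ in the same way on $B^+$. After the reply, move the support of $g^0$ to $I$ and that of $h^0$ to $J$.

At most $4T(3k+1)$ indices are ever moved, and (7) gives
$$4T(3k+1)+3k\le4T(6k+T)\le r/2500. \tag{9}$$
So both halves keep size at least $r/4$, and there are always enough quiet indices.

When the algorithm outputs $(x,s)$, answer the additional query $(\mathrm{Id},x+s)$, and then set $L=S^\perp$. Suppose that the output is an $(\epsilon,k)$-pair for this $L$. Then it equals the last reply, so $x\in X$ and $s\in S$. There is also a set $E$ of at most $3k$ indices outside which $x_i\ge-\epsilon$, $s_i\ge-\epsilon$ and $x_i+s_i\ge1$.

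*A certificate that avoids $E$.* For an active round $t$, let $j_t$ be the least $j$ for which neither of the indices carrying $\pm\phi_j$ in $g^0$ lies in $E$. It exists because there are $3k+1$ such pairs. Different rounds use disjoint indices, so $\sum_t(j_t-1)\le3k$. Hence
$$\sum_t\phi_{j_t}^{-2}\le6k+T .$$
By (8) and Lemma 5, Lemma 6 applies to these pairs with $\gamma_t=\phi_{j_t}$.

Let $F$ be the final set $B$ with $E$ removed, and let $f$ be its indicator vector. Then $|F|\ge3r/4$ by (9), and $|\langle f,\xi_t\rangle|\le R\sqrt r$. We obtain $u\ge0$, supported on $I\setminus E$, with
$$\|u\|_1\le4R\sqrt r\,\sqrt{T(6k+T)}\le0.16\,r .$$
The vector $f+u$ is orthogonal to all $\xi_t$. It vanishes on $J$, so it is also orthogonal to the vectors added to $X$ in idle rounds. Thus $f+u\perp X$.

Symmetrically, there is $u'\ge0$, supported on $J\setminus E$, with $\|u'\|_1\le0.16\,r$ and $f+u'\perp S$. Therefore
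$$0=\langle f+u,x\rangle+\langle f+u',s\rangle\ge|F|-\epsilon(\|u\|_1+\|u'\|_1)\ge0.43\,r ,$$
a contradiction.

For the last assertion, take $T=\lfloor cN/\ln N\rfloor$ with a small absolute constant $c$. ∎

For fixed $\epsilon$, the deterministic complexity on the orthant thus lies between constant multiples of $N/\log N$ and $N$. Up to the logarithm, fewer than $\sqrt r$ exceptions save nothing, and beyond that point the cost falls like $1/k$.

### 5.3 Necessity of the Dual Side

Suppose that (1) is promised to have a well-centred solution. One might then hope to find a mostly positive point of $L$ at the cost of Theorem 1. For deterministic algorithms this is impossible.

**Theorem 4** *Fix $0<\eta<\frac12$ and let $r$ be sufficiently large. For every deterministic algorithm that makes at most $\eta^2r^{1/3}/1000$ queries, there is a subspace $L\subset\mathbb R^r$ with the following properties. It contains a $(1/r)$-feasible point, and the algorithm does not output a point of $L$ with more than $(\frac12+\eta)r$ positive coordinates.*

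*Proof* Take
$$\rho=\eta^3/200,\qquad T=\lfloor\eta^2r^{1/3}/750\rfloor,\qquad\theta=T/\rho,\qquad\Gamma^2=6 .$$
Then $T^3\le10^{-4}\rho^2r$, $R^2=24T/\rho$ and $\omega^2T\le\frac1{16}$.

*The replies.* In every round let $|B^+|=\lceil\rho r\rceil$. In round $t$, after the query, draw an independent Gaussian vector $Z_t\sim\mathcal N(0,\mathrm{Id}/r)$. If the round is active, let $g^0$ be the restriction of $Z_t$ to $B^-$, or $0$ if $\|Z_t\|>2$. Let $h^0$ take the values $1$ and $-1$ on two quiet indices of $B^+$ and vanish elsewhere. After the reply, move these two indices to $J$. The set $I$ stays empty.

When the algorithm outputs $x$, answer the query $(\mathrm{Id},x)$, pad with idle rounds up to $T$, and set $L=S^\perp$. If $x\in L$, the reply to that query was $(x,0)$, so $x\in X$.

*The subspace is feasible.* Idle rounds add nothing to $S$. Each $\zeta_t$ is supported on the set $B$ of its round, so $|\langle e,\zeta_t\rangle|\le R\sqrt r$. Apply Lemma 6 to the $\zeta_t$, with $\gamma_t=1$ and $f=e$. It gives $e+u\in L$ with $u\ge0$ and $\|u\|_1\le4TR\sqrt r\le r/2$. So $(e+u)/r$ is $(1/r)$-feasible.

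*A good outcome of the draws.* Let $W_t$ agree with $Z_t$ on the set $B^+$ of round $t$ and vanish elsewhere. We claim that the following three events hold together with positive probability.

1. *In all active rounds, $\|Z_t\|\le2$ and $\|\Pi^-g^0\|^2\le\rho/T$.* The first condition fails with probability $o(1)$. The projector $\Pi^-$ does not depend on $Z_t$ and has rank at most $2T$. By Markov's inequality and a union bound, the second condition fails with probability at most $2T^3/(\rho r)<\frac12$.

2. *The Gram matrix of the $W_t$ has norm at most $3\rho$.* With probability $1-o(1)$, all its diagonal entries are at most $2\rho$. For $\tau<t$, conditioning on the past gives $\mathbb E\langle W_t,W_\tau\rangle^2\le1/r$. So the off-diagonal part has expected squared Frobenius norm at most $T^2/r=o(1)$.

3. *For every unit vector $c\in\mathbb R^T$, at most $(\frac12+\frac\eta2)r$ coordinates of $\sum_tc_tZ_t$ exceed $-\eta/\sqrt r$.* Each coordinate does so with probability at most $\frac12+\eta/\sqrt{2\pi}$. The vectors $(Z_1(i),\dots,Z_T(i))$ are independent and identically distributed, and halfspaces in $\mathbb R^T$ have VC dimension $T+1$. So with probability $1-o(1)$, the empirical frequencies of all halfspaces are within $o(1)$ of their probabilities [18].

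Fix such an outcome.

*Every $x\in X$ has few positive coordinates.* Up to a vector supported on the final set $J$, we have $x=\sum_tc_t\xi_t$, where $c_t=0$ in idle rounds. Since $|J|\le2T$, the case $c=0$ is clear. So assume $\|c\|=1$. Outside $J$, (6) reads
$$\xi_t=Z_t-W_t+\big(a/\sigma-\Pi^-g^0+D^{-2}\Pi^+h^0\big).$$
On these coordinates, the three terms in the bracket have norms at most $\sqrt{6\rho/T}$, $\sqrt{\rho/T}$ and $2\omega/R\le\sqrt{\rho/T}$ respectively. Hence, outside $J$,
$$\Big\|x-\sum_tc_tZ_t\Big\|\le\sqrt{3\rho}+5\sqrt\rho\le7\sqrt\rho .$$
This difference exceeds $\eta/\sqrt r$ on at most $49\rho r/\eta^2<\eta r/4$ coordinates. So $x$ has at most
$$\big(\tfrac12+\tfrac34\eta\big)r+2T\le\big(\tfrac12+\eta\big)r$$
positive coordinates. ∎

### 5.4 Comparisons with Earlier Algorithms

For $k=0$ nothing is clipped, and Algorithm 2 is the method of [8, 9] run with an increasing path parameter. A maximizer in the definition of $\delta_\infty$ is $\delta_\infty$-feasible. So Lemma 1 gives $O(\sqrt r\log(2r/\delta_\infty))$ projections for (1), which is the usual interior-point bound. The new range is $k>\sqrt r\,\Lambda$. We have taken only the question from [1]. Its arguments compute in a Jordan frame shared by elements that need not commute, and none of our proofs relies on them.

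Lee and Sidford [19] replace $\sqrt r$ by $\sqrt{\dim L}$ for linear programs, up to logarithms. Jiang, Kyng and Zöcklein [20] need only logarithmically many long steps, but each contains polynomially many inner iterations. Both treat the unperturbed program, and neither bound is independent of the dimension.

Lower bounds based on Klee–Minty cubes [21] concern methods that follow the central path. Matrix-vector lower bounds such as [22] do not allow rescaled projections. Theorems 3 and 4 allow arbitrary scalings and arbitrary computation between projections. Theorem 4 is a projection-model counterpart of the question of Long and Servedio [23] on learning large-margin halfspaces in polylogarithmic parallel time. It does not settle that question.

## 6 Conclusion

If a fixed fraction of the eigenvalues may be exceptional on both sides, projection and rescaling reaches accuracy $\epsilon$ in $O(\log^2(2/\epsilon))$ projections on every symmetric cone, whatever its rank. For deterministic algorithms on the orthant, the dependence on that fraction is optimal up to a logarithm, and no rank-free bound of this kind exists for the primal problem alone.

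We do not know whether the square on $\log(2/\epsilon)$ is necessary. The lower bounds do not cover randomized algorithms or algorithms that read a matrix defining $L$. We have not analysed rounding errors.
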